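# How Much Can the Ultimate Approximator Add to Fuzzy Logic Programming Semantics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kettmann, Heyninck and Strass [2025] derive the stable model and well-founded semantics of fuzzy logic programs from one approximator, and propose the ultimate approximator as a more precise alternative. We prove limits on this improvement for finite programs over $[0,1]$ with negation $1-x$, arbitrary truth constants, and monotone connectives that include minimum and maximum. If bodies use only right-continuous conjunctors and maximum, the ultimate approximator adds no stable model, in contrast with two-valued logic. For families of conjunctors and disjunctors that contain Łukasiewicz conjunction, we find the exact boundary: nothing is added iff all connectives are right-continuous and every disjunctor equals the maximum whenever one argument is at most $1/2$.

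For every family of connectives, a single additional stable model makes the existence problem for ultimate stable models $\Sigma_2^p$-hard. It also yields an unconditional size lower bound for recovering these models by rewriting rule bodies with unary and binary connectives. Finally, for finite families of continuous t-norms and t-conorms, we determine the exact truth level up to which the ultimate approximator can raise well-founded lower bounds.

## 1 Introduction

Approximation fixpoint theory (AFT) assigns semantics to a non-monotone operator by way of an approximator, which bounds the operator on intervals [Denecker et al., 2000]. Kettmann et al. [2025] gave an approximator for normal fuzzy logic programs (FLPs) that yields the stable models of Cornejo et al. [2018] and the well-founded semantics of Loyer and Straccia [2009]. It has since been extended to strong negation [Kettmann et al., 2026].

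Kettmann et al. [2025] also applied the most precise approximator, the *ultimate* one of Denecker et al. [2004], to FLPs. By their Propositions 13 and 14, it keeps every stable model and gives well-founded bounds that are at least as tight. These results leave open when a stable model is actually added, and how much tighter the bounds can be.

We address both questions for finite programs over $[0,1]$ with negation $1-x$ and arbitrary truth constants. Minimum and maximum are always among the connectives.

1. No stable model is added for programs built from right-continuous conjunctors and maximum. The same holds for programs built from Gödel, product and Łukasiewicz conjunction, maximum and weighted means (Corollary 4).
2. Among families containing Łukasiewicz conjunction, we characterize those for which no model is added in two cases: when all connectives are conjunctors or disjunctors, and when the arithmetic mean is present (Theorem 7).
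3. For an arbitrary family, either no model is ever added, or deciding whether an ultimate stable model exists is $\Sigma_2^p$-hard (Theorem 9). In the second case, some programs of size $n$ need size $2^{n^{\Omega(1)}}$ when their bodies are equivalently rewritten, with unary and binary connectives, so that the ultimate stable models become stable under all added facts (Theorem 10).
4. For finitely many continuous t-norms and t-conorms, their idempotents determine the highest value to which a well-founded lower bound can be raised (Theorem 12).

The closest earlier work is that of Denecker et al. [2004], who separated the two stable semantics and proved $\Sigma_2^p$-completeness for two-valued programs. Our hardness proof must work from an arbitrary separating program, with no means of forcing crisp values. Bogaerts [2019] studied weighted abstract dialectical frameworks in AFT. Madrid and Ojeda-Aciego [2012] proved that programs over continuous t-norms have stable models; Section 3.2 explains the connection. We know of no earlier characterization of when the two fuzzy stable semantics agree.

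After the background in Section 2, we treat stable models in Section 3, lower bounds in Section 4, and the well-founded semantics in Section 5.

## 2 Background

### 2.1 Fuzzy Logic Programming

A *connective* is a function $f\colon[0,1]^n\to[0,1]$ that is monotone in each argument. It is *right-continuous* if it preserves limits of componentwise non-increasing sequences. A *conjunctor* is a binary connective with neutral element $1$, and a *disjunctor* is one with neutral element $0$. If they are also associative and commutative, they are called *t-norms* and *t-conorms*, respectively.

We write $\wedge$ and $\vee$ for minimum and maximum, $x\odot y=\max(0,x+y-1)$ for Łukasiewicz conjunction, and ${\sim}x=1-x$. For a constant $d$, we put $x\ominus d=x\odot(1-d)=\max(0,x-d)$.

A *family* $\mathcal F$ is a set of connectives containing $\wedge$ and $\vee$. An *$\mathcal F$-program* $P$ over a finite set $\Pi$ of atoms has one rule $p\leftarrow\mathcal B_p$ for each $p\in\Pi$. The body $\mathcal B_p$ is built by connectives in $\mathcal F$ from atoms $q$, negative literals ${\sim}q$, and constants in $[0,1]$. This covers weighted rules whose adjoint conjunctors lie in $\mathcal F$: move each weight into its body, and join bodies with the same head by $\vee$. A *fact* is a rule with a constant body.

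Interpretations are elements of $[0,1]^\Pi$, with pointwise order and operations. We write $J<I$ if $J\le I$ and $J\ne I$. Let $G_P(J,W)(p)$ be the value of $\mathcal B_p$ when each atom $q$ is read as $J(q)$ and each negative literal ${\sim}q$ as $W(q)$. The map $G_P$ is monotone in both arguments. The consequence operator and the approximator of Kettmann et al. [2025] are
$$T_P(I)=G_P(I,{\sim}I),\qquad \mathcal T_P(L,U)=\big(G_P(L,{\sim}U),\,G_P(U,{\sim}L)\big).$$

An interpretation $I$ is a *stable model* if $I=\mathit{lfp}\,G_P(\cdot,{\sim}I)$. The *well-founded fixpoint* is the least precise pair $(L,U)$ with $L=\mathit{lfp}\,G_P(\cdot,{\sim}U)$ and $U=\mathit{lfp}\,G_P(\cdot,{\sim}L)$. We repeatedly use that the least fixpoint of a monotone operator $O$ lies below every pre-fixpoint, that is, every $J$ with $O(J)\le J$.

### 2.2 Ultimate Approximation

We follow Denecker et al. [2004]. For $L\le U$, let $T_P[L,U]=\{T_P(K)\mid L\le K\le U\}$. The *ultimate approximator* is
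$$\mathcal U_P(L,U)=\Big(\bigwedge T_P[L,U],\ \bigvee T_P[L,U]\Big).$$
An *ultimate stable model* is a fixpoint $I$ of $T_P$ that is the least fixpoint of $\mathcal U_P(\cdot,I)_1$ on $[\mathbf 0,I]$.

The *ultimate well-founded fixpoint* is the limit of a transfinite iteration from $(\mathbf 0,\mathbf 1)$. One step replaces $(L,U)$ by the least fixpoints of $\mathcal U_P(\cdot,U)_1$ on $[\mathbf 0,U]$ and of $\mathcal U_P(L,\cdot)_2$ on $[L,\mathbf 1]$. Denecker et al. show that, along this iteration, both operators map these intervals into themselves. The limit is a fixpoint of $\mathcal U_P$ and is at least as precise as the well-founded fixpoint.

**Definition 1.** A *blocker* of a fixpoint $I$ of $T_P$ is an interpretation $J<I$ with $\bigwedge T_P[J,I]\le J$. A family $\mathcal F$ is *conservative* if every ultimate stable model of every $\mathcal F$-program is a stable model.

The next lemma collects standard facts. The condition in its second item comes from the theory of grounded fixpoints [Bogaerts et al., 2015].

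**Lemma 1.** *Let $I$ be a fixpoint of $T_P$.*

1. *$I$ is an ultimate stable model iff it has no blocker.*
2. *Every $J<I$ with $I\wedge T_P(J)\le J$ is a blocker of $I$.*
3. *If $(I,I)$ is a stable fixpoint of any approximator of $T_P$, then $I$ is an ultimate stable model.*

*Proof.* Blockers are exactly the pre-fixpoints of $\mathcal U_P(\cdot,I)_1$ strictly below $I$, which gives item 1. Item 2 holds because $T_P[J,I]$ contains $I$ and $T_P(J)$. For item 3, an approximator $\mathcal A$ satisfies $\mathcal A(J,I)_1\le T_P(K)$ for all $K\in[J,I]$. A blocker would thus be a pre-fixpoint of $\mathcal A(\cdot,I)_1$ strictly below $I$. □

**Example 1.** Over $\{0,1\}$, the program $p\leftarrow p\vee{\sim}p$ has the ultimate stable model $p\mapsto1$ and no stable model. Over $[0,1]$, its fixpoints are the values in $[\frac12,1]$. The value $\frac12$ is stable and blocks all the others, so the two semantics agree. If $\vee$ is replaced by Łukasiewicz disjunction $\min(1,x+y)$, the two-valued behaviour returns.

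## 3 Stable Model Semantics

### 3.1 Conservative Families

To prove that a family is conservative, we must construct a blocker for every fixpoint that is not stable. The difficulty is that lowering an interpretation raises its negative literals. We control this effect with the following maps.

**Definition 2.** A monotone map $h\colon[0,1]\to[0,1]$ with $h(v)\ge v$ for all $v$ is *compatible* with a connective $f$ if, for all arguments,
$$f(h(x_1),\dots,h(x_n))\le h(f(x_1,\dots,x_n)).$$
A value $c$ is a *ceiling* of $f$ if $v\mapsto v\vee c$ is compatible with $f$. For $\lambda>0$, put $h_\lambda(v)=\max(0,1-\lambda(1-v))$. The connective $f$ is *star-shaped* if $h_\lambda$ is compatible with it for all $\lambda\in(0,1)$.

If $h$ is compatible with all connectives of $P$, induction on the bodies gives
$$G_P(h\circ J,\,h\circ W)\le h\circ G_P(J,W).\tag{1}$$

**Lemma 2.** *Every value is a ceiling of every conjunctor. A value $c$ is a ceiling of a disjunctor $s$ if $s(c,y)=s(y,c)=c\vee y$ for all $y$. Minimum, product and all convex connectives are star-shaped.*

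*Proof.* The ceiling inequality is trivial when both arguments $x,y$ are at least $c$. Otherwise, say $x<c$. A conjunctor $t$ then has $t(c,y\vee c)\le c$, and the disjunctor has $s(c,y\vee c)=y\vee c\le s(x,y)\vee c$.

For $\lambda\in(0,1)$ we have $h_\lambda(v)=\lambda v+1-\lambda$. This map commutes with minimum, and
$$h_\lambda(xy)-h_\lambda(x)h_\lambda(y)=\lambda(1-\lambda)(1-x)(1-y)\ge0.$$
A convex $f$ satisfies $f(\lambda x+(1-\lambda)\mathbf 1)\le\lambda f(x)+(1-\lambda)f(\mathbf 1)\le h_\lambda(f(x))$. □

The next proof tests a fixpoint by moving it downwards. Baldan et al. [2021] use small moves of this kind to test whether a fixpoint of a monotone non-expansive map is least.

**Theorem 3.** *A family $\mathcal F$ is conservative under either of the following conditions:*

1. *all its connectives are right-continuous and have every $c\le\frac12$ as a ceiling;*
2. *all its connectives are star-shaped.*

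*Proof.* Let $I$ be a fixpoint of $T_P$ that is not stable, and put $L=\mathit{lfp}\,G_P(\cdot,{\sim}I)$. Then $L<I$, so the set $S=\{p\mid L(p)<I(p)\}$ is non-empty. By Lemma 1, it suffices to find $J<I$ with $I\wedge T_P(J)\le J$.

Ad 1: Let $m=\max_{p\in S}I(p)$. For $c<m$, put $J_c=I\wedge(L\vee c)$, so that $J_c<I$.

Suppose $m>\frac12$ and take $J=J_{1/2}$. Wherever $J$ differs from $I$, its value is at least $\frac12$. Hence ${\sim}J\le{\sim}I\vee\frac12$, and (1) gives
$$T_P(J)\le G_P(L\vee\tfrac12,\,{\sim}I\vee\tfrac12)\le L\vee\tfrac12.$$
Thus $I\wedge T_P(J)\le J$.

Suppose $m\le\frac12$, and let $S_m=\{p\in S\mid I(p)=m\}$. For $c$ close enough to $m$, the interpretation $J_c$ equals $c$ on $S_m$ and equals $I$ elsewhere. As $c$ increases to $m$, ${\sim}J_c$ decreases to ${\sim}I$. Right-continuity is preserved by composition, so for $p\in S_m$ the value $G_P(L,{\sim}J_c)(p)$ tends to $L(p)<m$. We may therefore also assume that this value is at most $c$ for all $p\in S_m$. By (1),
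$$T_P(J_c)\le G_P(L\vee c,\,{\sim}J_c\vee c)\le G_P(L,{\sim}J_c)\vee c.$$
The right-hand side equals $c$ on $S_m$. Hence $I\wedge T_P(J_c)\le J_c$.

Ad 2: Put
$$\lambda_0=\min_{p\in S}\frac{1-I(p)}{1-L(p)}<1,\qquad J_\lambda=I\wedge(h_\lambda\circ L).$$
For $\lambda_0<\lambda<1$ we have $J_\lambda<I$, and $J_\lambda$ tends to $I$ as $\lambda$ decreases to $\lambda_0$.

Let $p\in S$, so that $I(p)>0$. Then ${\sim}J_\lambda(p)$ tends to $1-I(p)$, whereas $h_\lambda({\sim}I(p))$ tends to the strictly larger value $1-\lambda_0I(p)$. Outside $S$, $J_\lambda$ equals $I$. So ${\sim}J_\lambda\le h_\lambda\circ{\sim}I$ for $\lambda$ close to $\lambda_0$. For such $\lambda$, (1) gives
$$T_P(J_\lambda)\le G_P(h_\lambda\circ L,\,h_\lambda\circ{\sim}I)\le h_\lambda\circ L,$$
whence $I\wedge T_P(J_\lambda)\le J_\lambda$. □

**Corollary 4.** *The following families are conservative:*

1. *maximum together with all right-continuous conjunctors;*
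2. *maximum together with Gödel, product and Łukasiewicz conjunction and all weighted arithmetic means.*

*For a program $P$ over either family, no approximator of $T_P$ has an exact stable fixpoint that $\mathcal T_P$ lacks. Two such programs with the same consequence operator have the same stable models.*

*Proof.* Apply Lemma 2 and Theorem 3, noting that $\vee$, $\odot$ and weighted means are convex. The remaining claims follow from Lemma 1(3) and the fact that $\mathcal U_P$ depends only on $T_P$. □

### 3.2 Exact Boundaries

We now show that, in the presence of $\odot$, each condition of Theorem 3 is necessary within a natural class of families.

A *term function* of $\mathcal F$ is a unary function composed from connectives in $\mathcal F$, constants and the identity. A *simple counterexample* is a one-atom program that has a constant consequence operator but no stable model. The unique fixpoint of a constant operator has no blocker, so a family with a simple counterexample is not conservative.

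**Lemma 5.** *If $\mathcal F$ contains $\odot$ and a connective that is not right-continuous, then $\mathcal F$ has a simple counterexample.*

*Proof.* Choose $f\in\mathcal F$, $\gamma>0$, and a sequence $x^k$ decreasing to $x$ with $f(x^k)\ge f(x)+\gamma$ for all $k$. Some coordinate of $x$ is below $1$; let $m$ be the largest such value. Define $g(u)$ by applying $f$ to the arguments $u\ominus(m-x_i)$ where $x_i<1$, and $1$ where $x_i=1$.

Then $g(m)=f(x)$. For $u>m$, the arguments dominate $x^k$ for large $k$, so $g(u)\ge f(x)+\gamma$. Put $d=\min(\gamma,1-m)>0$ and consider
$$p\leftarrow d\wedge\Big(p\vee\big(g({\sim}p\ominus(1-m-d))\ominus f(x)\big)\Big).$$
If $p$ has value at least $d$, the body has value $d$. If $p$ has value $z<d$, then $g$ receives $m+d-z>m$, and the body again has value $d$. So the operator is constantly $d$. Once ${\sim}p$ is fixed to $1-d$, the body reduces to $d\wedge p$, whose least fixpoint is $0$. Hence $d$ is not stable. □

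**Lemma 6.** *Let $\odot\in\mathcal F$. Suppose there are $b>0$ and term functions $g,\tau$ with*
$$g(0)=0,\qquad g(b)>b,\qquad b\le\tau(0)<\tau(b\wedge\tfrac12).$$
*Then $\mathcal F$ has a simple counterexample.*

*Proof.* We first build a term function that stretches a short interval below $\frac12$. Put $\gamma=g(b)-b$. By subdividing $[0,b\wedge\frac12]$, find $c_0<c_1$ in this interval with $c_1-c_0\le\gamma/2$ and $\eta:=\tau(c_1)-\tau(c_0)>0$.

Let $D$ be the set of all $y\in[0,b]$ such that $g^n(y)\ge b$ for some $n\ge0$. Then $0\notin D$ and $b\in D$. So there are $y_0\notin D$ and $y_1\in D$ with $0\le y_0<y_1\le y_0+\eta$. Choose $n$ with $g^n(y_1)\ge b$, and define
$$\sigma(u)=g^{n+1}\big(\tau(u)\ominus(\tau(c_0)-y_0)\big)\ominus(b-c_0).$$
Since $g^{n+1}(y_0)<b$ and $g^{n+1}(y_1)\ge b+\gamma$, we have
$$\sigma(c_0)\le c_0,\qquad \sigma(c_1)\ge c_0+\gamma.$$

Put $d=2c_1-c_0$, so that $c_0<d\le c_0+\gamma$. Consider
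$$p\leftarrow d\wedge\sigma\big(p\vee({\sim}p\ominus(1-2c_1))\big).$$
If $p$ has value $z$, then $\sigma$ receives $\max(z,2c_1-z)\ge c_1$. So the operator is constantly $d$. Once ${\sim}p$ is fixed to $1-d$, the body reduces to $d\wedge\sigma(p\vee c_0)$, which has the pre-fixpoint $c_0<d$. Hence $d$ is not stable. □

**Theorem 7.** *Let $\mathcal F$ be a family containing $\odot$.*

1. *Suppose $\mathcal F$ consists of conjunctors and disjunctors. Then $\mathcal F$ is conservative iff all its connectives are right-continuous and every disjunctor $s\in\mathcal F$ satisfies $s(x,y)=x\vee y$ whenever $x\wedge y\le\frac12$.*
2. *Suppose $\mathcal F$ contains the mean $(x+y)/2$. Then $\mathcal F$ is conservative iff all its connectives are star-shaped.*

*In both cases, a family that is not conservative has a simple counterexample.*

*Proof.* Sufficiency follows from Lemma 2 and Theorem 3. We construct a simple counterexample whenever a condition fails.

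Ad 1: Lemma 5 handles a failure of right-continuity. Otherwise, after swapping the arguments of $s$ if necessary, there are $a\le b$ with $a\le\frac12$ and $s(a,b)>b$. Here $a>0$, because $0$ is neutral. Apply Lemma 6 with
$$g(u)=s(u\ominus(b-a),\,u),\qquad \tau(u)=s(u,b).$$

Ad 2: For every positive dyadic rational $\rho=j/2^k$, the map $h_\rho$ is a term function: average with $1$ a total of $k$ times, then join $j$ copies of the result by $\odot$.

Suppose $f(h_\lambda(x_1),\dots,h_\lambda(x_n))>h_\lambda(f(x))$ for some $f\in\mathcal F$ and $\lambda\in(0,1)$. Then $f(x)<1$. Choose $\mu\in(0,\lambda)$ so close to $\lambda$ that the left-hand side also exceeds $h_\mu(f(x))$, and put $b=1-\mu$.

For $x_i<1$, let $g_i=h_{\rho_i}$ with dyadic $\rho_i\in[1-x_i,\ (1-x_i)\lambda/\mu]$. For $x_i=1$, let $g_i$ be constantly $1$. In both cases, $g_i(0)\le x_i$ and $g_i(b)\ge h_\lambda(x_i)$. So $\tilde g=f(g_1,\dots,g_n)$ satisfies
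$$1-\tilde g(0)\ge1-f(x),\qquad 1-\tilde g(b)<\mu(1-f(x)).$$
Choose a dyadic $\rho\ge1/(1-f(x))$ with $\rho(1-\tilde g(b))<\mu$. Then $g=h_\rho\circ\tilde g$ has $g(0)=0$ and $g(b)>b$. Apply Lemma 6 with $\tau=h_\nu$ for any dyadic $\nu\in(0,\mu]$. □

Conservativity is related to the existence of stable models. By Lemma 1(2), an ultimate stable model $I$ of $P$ is the only fixpoint of the program with bodies $I(p)\wedge\mathcal B_p$. If that program has a stable model, then $I$ is stable for it, and hence for $P$. So existence theorems such as that of Madrid and Ojeda-Aciego [2012] give another route to special cases of Corollary 4. The next example shows that conservativity is strictly weaker than guaranteed existence.

**Example 2.** For $e\in[0,1]$, let $s_e(x,y)=\min(1,x+y-e)$ if $x,y\ge e$, and $s_e(x,y)=x\vee y$ otherwise. This is a continuous t-conorm. By Theorem 7, the family $\{\wedge,\vee,\odot,s_e\}$ is conservative iff $e\ge\frac12$. Now consider
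$$p\leftarrow\tfrac12\vee s_{1/2}(p,{\sim}q),\qquad q\leftarrow p\ominus\tfrac12.$$
Every fixpoint $I$ has ${\sim}I(q)=\frac32-I(p)$. The least fixpoint of $G_P(\cdot,{\sim}I)$ gives $p$ the value $1$ if $I(p)<1$, and the value $\frac12$ if $I(p)=1$. So this program over a conservative family has no stable model.

## 4 Lower Bounds for Arbitrary Connectives

In this section, $\mathcal F$ is any family that is not conservative. We assume neither continuity nor the presence of $\odot$.

Fix an $\mathcal F$-program $P$ with an ultimate stable model $X$ that is not stable. Write $G=G_P$ and $Z=\mathit{lfp}\,G(\cdot,{\sim}X)$, so that $Z<X$. For $R\le X$, Lemma 1 gives
$$\bigwedge T_P[R,X]\le R\quad\text{or}\quad X\wedge G(R,{\sim}R)\le R\qquad\Longrightarrow\qquad R=X.\tag{2}$$
We also have
$$X\wedge G(R,{\sim}X)\le R\qquad\Longrightarrow\qquad Z\le R,\tag{3}$$
because the hypothesis makes $R\wedge Z$ a pre-fixpoint of $G(\cdot,{\sim}X)$.

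We use $P$ as a test for validity. A *block* is a tuple of fresh atoms, one for each atom $j$ of $P$. Rules and the operations $\wedge,\vee,{\sim}$ on blocks are read coordinatewise. For tuples $A,N$ of formulas, $G(A,N)$ denotes the bodies of $P$ with each atom $j$ replaced by $A_j$ and each negative literal ${\sim}j$ by $N_j$. We write $K(A)$ for the values of $A$ under an interpretation $K$.

Let $\varphi$ be a Boolean formula in disjunctive normal form over disjoint, non-empty sets of variables $E$ and $Y$, such that every term contains a $Y$-literal. Introduce a block $\mathbf p$, and a block $[\ell]$ for each literal $\ell$. Let $A$ result from $\varphi$ by replacing each literal by its block, and define
$$N=\bigvee_{y\in Y}\big({\sim}[y]\wedge{\sim}[\neg y]\big),\qquad B=X\wedge G(\mathbf p\vee A,\ N).$$

**Lemma 8.** *Let $K$ give values at most $X$ to $\mathbf p$ and to all literal blocks.*

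1. *Let $\varepsilon$ be an assignment to $E$ such that $\varphi(\varepsilon,\cdot)$ is valid. If $K([\ell])=X$ for every $E$-literal $\ell$ of $\varphi$ that is true under $\varepsilon$, then $K(B)\ge\bigwedge T_P[K(\mathbf p),X]$.*
2. *Let $K(\mathbf p)\le R$. Suppose that for each coordinate $j$ there is an assignment falsifying $\varphi$ under which all false literals have $K([\ell])_j\le R_j$ and all true $Y$-literals have $K([\ell])_j=X_j$. Then $K(B)\le X\wedge G(R,{\sim}X)$.*

*Proof.* Ad 1: Fix $j$ and put
$$v=\min_{y\in Y}\max\big(K([y])_j,K([\neg y])_j\big).$$
Then $K(N)_j=1-v$ and $v\le X_j$. For each $y$, choose a literal whose block has value at least $v$ in coordinate $j$. Together with $\varepsilon$, these choices satisfy a term of $\varphi$. Hence $K(A)_j\ge v$.

It follows that $K(N)\ge{\sim}K(A)$. With $W=K(\mathbf p)\vee K(A)$, we obtain
$$K(B)\ge X\wedge G(W,{\sim}W)=T_P(X)\wedge T_P(W).$$
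Both $X$ and $W$ lie in $[K(\mathbf p),X]$, which proves the claim.

Ad 2: In each coordinate, every term contains a false literal, so $K(A)\le R$. Every $y\in Y$ has a true literal, so $K(N)={\sim}X$. Now use monotonicity of $G$. □

In the second item, different coordinates may use different assignments. This is why the following reduction does not need to force crisp values.

**Theorem 9.** *Let $\mathcal F$ be any family. Either $\mathcal F$ is conservative, or it is $\Sigma_2^p$-hard to decide whether an $\mathcal F$-program has an ultimate stable model. Hardness holds even for programs that have no stable model and use a fixed finite set of connectives and constants.*

*Proof.* Deciding $\exists E\,\forall Y\,\varphi$ is $\Sigma_2^p$-hard [Stockmeyer, 1976]. Our condition on terms can be met by splitting each term on a fresh universal variable. Let $Q$ be the program
$$\begin{aligned}
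&[\ell]\leftarrow X\wedge{\sim}[\ell]',\qquad [\ell]'\leftarrow{\sim}[\ell] &&\text{for each $E$-literal }\ell,\\
&[\ell]\leftarrow\mathbf p &&\text{for each $Y$-literal }\ell,\\
&\mathbf p\leftarrow B,\\
&\mathbf r\leftarrow X\wedge G(\mathbf r\vee O,\,{\sim}X),\\
&\mathbf q\leftarrow X\wedge G(\mathbf q,\mathbf q'),\qquad \mathbf q'\leftarrow{\sim}\mathbf q\vee{\sim}\mathbf r,
\end{aligned}$$
where $[\ell]',\mathbf r,\mathbf q,\mathbf q'$ are new blocks and $O=\bigvee_{e\in E}([e]\wedge[\neg e])$. Since $P$ and $X$ are fixed, $Q$ can be written down in polynomial time.

*The program has no stable model.* Let $I$ be a fixpoint of $T_Q$. All $Y$-literal blocks have the value $I(\mathbf p)$, so $I(N)={\sim}I(\mathbf p)$. Also $I(\mathbf q')\ge{\sim}I(\mathbf q)$. By (2),
$$I(\mathbf p)=I(\mathbf q)=X.\tag{4}$$
Lower $\mathbf p$ and all $Y$-literal blocks to $Z$. Every term contains a $Y$-literal, so $A$ now has value at most $Z$. Since $G(Z,{\sim}X)=Z$, the result is a pre-fixpoint of $G_Q(\cdot,{\sim}I)$ strictly below $I$. Thus $I$ is not stable.

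*A true instance has an ultimate stable model.* Let $\varphi(\varepsilon,\cdot)$ be valid. Define $I$ as follows:

- blocks of true $E$-literals, blocks of $Y$-literals, $\mathbf p$ and $\mathbf q$ have value $X$;
- blocks of false $E$-literals have value $\mathbf 0$;
- $I([\ell]')={\sim}I([\ell])$, $I(\mathbf r)=Z$ and $I(\mathbf q')={\sim}Z$.

Then $I(O)=\mathbf 0$, and substitution shows that $I$ is a fixpoint. Let $J\le I$ satisfy $\bigwedge T_Q[J,I]\le J$. We show that $J=I$.

The bodies for the $E$-literal blocks and for the primed blocks contain only negative literals and constants. They attain their minima on $[J,I]$ at $I$, so $J=I$ on these blocks.

The bodies for $\mathbf r$ and $\mathbf q$ contain no negative literals, so they attain their minima at $J$. By (3), $J(\mathbf r)=Z$. Moreover, $X\wedge G(J(\mathbf q),{\sim}Z)\le J(\mathbf q)$. Since ${\sim}X\le{\sim}Z$, (3) gives $Z\le J(\mathbf q)$. Hence ${\sim}J(\mathbf q)\le{\sim}Z$, and (2) gives $J(\mathbf q)=X$.

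Finally, Lemma 8(1) applies to every $K\in[J,I]$, so $J(\mathbf p)\ge\bigwedge T_P[J(\mathbf p),X]$. By (2), $J(\mathbf p)=X$. The $Y$-literal blocks then have value $X$ under $J$ as well.

*A false instance has no ultimate stable model.* Let $I$ be a fixpoint, so that (4) holds, and put $R=I(\mathbf r)\le X$. We construct a blocker $J$. Since $T_Q(I)=I$, the blocker inequality needs checking only on the blocks that we lower.

If $R=X$, then $I(\mathbf q')={\sim}X$, and lowering $\mathbf q$ to $Z$ gives a blocker.

If $R<X$, obtain $J$ by lowering $\mathbf p$ and all $Y$-literal blocks to $R$. For each coordinate $j$, let $\varepsilon_j$ make $e\in E$ true iff $I([e])_j\ge I([\neg e])_j$. Every $E$-literal that is false under $\varepsilon_j$ then has value at most $I(O)_j$ in that coordinate. As the instance is false, we can extend $\varepsilon_j$ to an assignment falsifying $\varphi$.

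Obtain $K\in[J,I]$ from $J$ by raising, in each coordinate $j$, the $Y$-literals that are true under this assignment to $X_j$. Lemma 8(2), applied with $R\vee I(O)$, gives
$$T_Q(K)(\mathbf p)\le X\wedge G(R\vee I(O),{\sim}X)=T_Q(I)(\mathbf r)=R.$$
On each $Y$-literal block, $T_Q(K)$ equals $K(\mathbf p)=R$. So $J$ is a blocker. □

One might try to obtain the additional models by replacing bodies with equivalent formulas on which $\mathcal T_P$ is more precise. In the two-valued case this is closely related to removing hazards from circuits, and we borrow from Ikenmeyer et al. [2019] the idea of extracting a monotone circuit from such a rewriting.

A *monotone real circuit* has arbitrary monotone unary and binary real functions as gates. Pudlák [1997] proved that, for a suitable $k=k(m)\le m$, such circuits need size $2^{m^{\Omega(1)}}$ to decide whether a graph on $m$ vertices has a $k$-clique.

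**Theorem 10.** *If $\mathcal F$ is not conservative, there are $\mathcal F$-programs $M_m$ of size polynomial in $m$ with the following property. Let $M'$ be a program over the same atoms, with arbitrary unary and binary connectives, such that $T_{M'}=T_{M_m}$. Suppose that for every set $C$ of facts, all ultimate stable models of $M_m\cup C$ are stable models of $M'\cup C$. Then $M'$ has $2^{m^{\Omega(1)}}$ distinct subformulas.*

*Proof.* Take $E=\{e_{uv}\mid 1\le u<v\le m\}$ and $Y=\{y_{a,u}\mid 1\le a\le k,\ 1\le u\le m\}$. Let $\varphi$ have the terms
$$\bigwedge_u\neg y_{a,u},\qquad y_{a,u}\wedge y_{b,u},\qquad y_{a,u}\wedge y_{b,v}\wedge e_{uv},$$
where $a\ne b$ and, in the last term, $u<v$. Then $\varphi(\varepsilon,\cdot)$ is valid iff the graph of pairs that are false under $\varepsilon$ has no $k$-clique.

Let $M_m$ consist of $\mathbf p\leftarrow B$ and of $[\ell]\leftarrow\mathbf p$ for all literals $\ell$ over $E\cup Y$. Let $C_\varepsilon$ contain the facts $[e]\leftarrow X$ for all $e$ true under $\varepsilon$. Write $\bar X$ and $\bar Z$ for the interpretations giving every block the value $X$ and $Z$, respectively. Let $J_\varepsilon$ equal $X$ on the heads of $C_\varepsilon$ and $Z$ on all other blocks. We claim that
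$$\varphi(\varepsilon,\cdot)\text{ is valid}\quad\Longleftrightarrow\quad G_{M'}(J_\varepsilon,{\sim}\bar X)\not\le\bar Z.\tag{5}$$

Suppose $\varphi(\varepsilon,\cdot)$ is valid. The interpretation $\bar X$ is a fixpoint for $M_m\cup C_\varepsilon$. A blocker would equal $X$ on the heads of $C_\varepsilon$, then on $\mathbf p$ by Lemma 8(1) and (2), and then on all blocks, which is impossible. So $\bar X$ is ultimate stable, and hence a stable model of $M'\cup C_\varepsilon$. If $G_{M'}(J_\varepsilon,{\sim}\bar X)\le\bar Z$, then $J_\varepsilon<\bar X$ would be a pre-fixpoint of $G_{M'\cup C_\varepsilon}(\cdot,{\sim}\bar X)$, contradicting stability.

Conversely, suppose an extension of $\varepsilon$ falsifies $\varphi$. Let $K$ equal $X$ on the blocks of its true literals and $Z$ on all other blocks. Then $J_\varepsilon\le K\le\bar X$, and Lemma 8(2) with $R=Z$ gives
$$G_{M'}(J_\varepsilon,{\sim}\bar X)\le T_{M'}(K)=T_{M_m}(K)\le\bar Z.$$
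This proves (5).

Each coordinate of $J_\varepsilon$ is constant or a monotone function of one bit of $\varepsilon$, and ${\sim}\bar X$ is constant. The right-hand side of (5) is therefore computed by a monotone real circuit with one gate per subformula of $M'$ and polynomially many input, threshold and disjunction gates. Replacing each gate $g(x,y)$ by its dual $1-g(1-x,1-y)$ gives a circuit for $k$-clique. Pudlák's bound now applies. □

## 5 Well-Founded Semantics

Conservativity does not prevent the ultimate approximator from tightening well-founded bounds. For the program of Example 1, Kettmann et al. [2025] observed that the lower bound rises from $0$ to $\frac12$. We now determine how far such a bound can rise.

Dually to ceilings, call $d$ a *floor* of $f$ if $f(x_1\wedge d,\dots,x_n\wedge d)\ge f(x)\wedge d$ for all $x$. If $d$ is a floor of all connectives of $P$, induction on the bodies gives $G_P(J\wedge d,W\wedge d)\ge G_P(J,W)\wedge d$.

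**Lemma 11.** *Let $c\ge\frac12$ be a ceiling and $d=1-c$ a floor of all connectives of $P$. Let $(L,U)$ be the well-founded fixpoint of $P$, and $(L^*,U^*)$ the ultimate one. Then*
$$L\le L^*\le L\vee c,\qquad U\wedge d\le U^*\le U.$$

*Proof.* The inequalities $L\le L^*$ and $U^*\le U$ were recalled in Section 2.2. For $J\le K$, the interpretation $H=(J\vee\frac12)\wedge K$ lies in $[J,K]$ and satisfies $K\wedge d\le H\le J\vee c$. Evaluating $T_P$ at $H$ gives
$$\mathcal U_P(J,K)_1\le G_P(J\vee c,\,{\sim}K\vee c),\qquad \mathcal U_P(J,K)_2\ge G_P(K\wedge d,\,{\sim}J\wedge d).\tag{6}$$

We show that every pair $(J,K)$ in the ultimate iteration satisfies $J\le L\vee c$ and $K\ge U\wedge d$. This holds initially and is preserved at limits. Assume it for $(J,K)$, and let $(J',K')$ be the next pair.

For the lower bound, put $R=K\wedge(L\vee c)$. By (6) and (1),
$$\mathcal U_P(R,K)_1\le G_P(L\vee c,\,{\sim}U\vee c)\le L\vee c.$$
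Also $\mathcal U_P(R,K)_1\le K$, because this operator maps $[\mathbf 0,K]$ into itself. So $R$ is a pre-fixpoint, and $J'\le R\le L\vee c$.

For the upper bound, let $W(p)=K'(p)$ if $K'(p)<d$, and $W(p)=1$ otherwise. Then $W\wedge d=K'\wedge d$ and ${\sim}L\wedge d\le{\sim}J\wedge d$. The floor property and (6) give
$$G_P(W,{\sim}L)\wedge d\le G_P(K'\wedge d,\,{\sim}J\wedge d)\le\mathcal U_P(J,K')_2=K'.$$
Hence $W$ is a pre-fixpoint of $G_P(\cdot,{\sim}L)$. It follows that $U\le W$, and so $U\wedge d\le K'$. □

For a family $\mathcal F$ of continuous t-norms and t-conorms, let $\beta(\mathcal F)$ be the least $c\ge\frac12$ such that
$$s(c,c)=c\ \text{ for all t-conorms }s\in\mathcal F,\qquad t(1-c,1-c)=1-c\ \text{ for all t-norms }t\in\mathcal F.$$
It exists because these equations define a closed set containing $1$.

**Theorem 12.** *Let $\mathcal F$ be a finite family of continuous t-norms and t-conorms, and let $\beta=\beta(\mathcal F)$.*

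1. *Every $\mathcal F$-program satisfies $L^*\le L\vee\beta$ and $U^*\ge U\wedge(1-\beta)$.*
2. *Some $\mathcal F$-program with $(L,U)=(\mathbf 0,\mathbf 1)$ has atoms $p,r$ with $L^*(p)=\beta$ and $U^*(r)=1-\beta$.*
3. *Among $\mathcal F$-programs with $(L,U)=(\mathbf 0,\mathbf 1)$, it is coNP-hard to distinguish $L^*(p)=\beta$ from $L^*(p)=0$.*

*Proof.* Ad 1: Let $s\in\mathcal F$ be a t-conorm. For $y\le\beta$, monotonicity gives $s(\beta,y)=\beta$. Every $y\ge\beta$ has the form $s(\beta,z)$ by continuity, so $s(\beta,y)=s(s(\beta,\beta),z)=y$. By Lemma 2, $\beta$ is a ceiling of all connectives in $\mathcal F$. Dually, $1-\beta$ is a floor of all of them. Apply Lemma 11.

Ad 2 and 3: Let $\varphi$ be a Boolean formula in disjunctive normal form with non-empty terms, read with $\wedge$, $\vee$ and ${\sim}$. Let $P$ have the rules
$$y\leftarrow{\sim}y,\qquad r_t\leftarrow t({\sim}p,{\sim}p),\qquad p\leftarrow(\tfrac12\wedge\varphi)\vee\bigvee_s s(p,p)\vee\bigvee_t{\sim}r_t.$$
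Here $y$ ranges over the variables of $\varphi$, $s$ over the t-conorms of $\mathcal F$, and $t$ over its t-norms. We have $G_P(\mathbf 0,\mathbf 0)=\mathbf 0$ and $G_P(\mathbf 0,\mathbf 1)=\mathbf 1$, so $(L,U)=(\mathbf 0,\mathbf 1)$.

Suppose $\varphi$ is not valid. Then each body has value $0$ under some interpretation. For the body of $p$, take a falsifying assignment together with $p\mapsto0$ and all $r_t\mapsto1$. So $\mathcal U_P(\mathbf 0,\mathbf 1)_1=\mathbf 0$. Since also $T_P(\mathbf 0)=\mathbf 1$, the ultimate iteration stays at $(\mathbf 0,\mathbf 1)$.

Suppose $\varphi$ is valid. Then its value is always at least $\frac12$, as observed by Lee and Chang [1971]: for each variable, choose a literal of value at least $\frac12$. Hence $c=L^*(p)\ge\frac12$. As $(L^*,U^*)$ is a fixpoint of $\mathcal U_P$, we have for all $s$ and $t$
$$c\ge s(c,c),\qquad U^*(r_t)=t(1-c,1-c),\qquad c\ge1-U^*(r_t).$$
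Since always $s(c,c)\ge c$ and $t(1-c,1-c)\le1-c$, the value $c$ satisfies the equations defining $\beta$. Thus $c\ge\beta$, and item 1 gives $c=\beta$. Finally, $U^*(r_\wedge)=1-\beta$.

This proves item 2. Item 3 follows because validity of formulas in disjunctive normal form is coNP-hard. □

**Example 3.** For Gödel's connectives, $\beta=\frac12$. The example of Kettmann et al. [2025] therefore already shows the largest possible gain, and no lower bound can be raised to a value above $\frac12$. With product or Łukasiewicz conjunction, $\beta=1$. An atom can then go from wholly undefined to fully true, although by Corollary 4 the stable models do not change. Every intermediate value $c$ occurs as $\beta$: add to Gödel's connectives the t-conorm that equals $\min(c,x+y)$ on $[0,c]^2$ and the maximum elsewhere.

## 6 Discussion and Conclusion

For the families of Corollary 4, which include maximum with all continuous t-norms, the approximator of Kettmann et al. [2025] already yields every exact stable fixpoint that an approximator of $T_P$ can yield. For any family where the ultimate approximator adds a stable model, the existence problem is $\Sigma_2^p$-hard. For finitely many continuous t-norms and t-conorms, the possible gain in the well-founded semantics is given exactly by $\beta(\mathcal F)$.

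Several cases remain open. Theorem 9 applies to every family, but our exact tests for conservativity require Łukasiewicz conjunction, and they do not cover families that have aggregators but lack the mean. In particular, we do not know whether every non-conservative family has a separating program with one atom. Theorem 10 concerns rewritings over the original atoms and gives no bound for translations with recursive auxiliary atoms.

## References

- P. Baldan, R. Eggert, B. König and T. Padoan. Fixpoint theory – upside down. In *FoSSaCS*, 2021.
- B. Bogaerts. Weighted abstract dialectical frameworks through the lens of approximation fixpoint theory. In *AAAI*, 2019.
- B. Bogaerts, J. Vennekens and M. Denecker. Grounded fixpoints and their applications in knowledge representation. *Artificial Intelligence* 224, 2015.
- M. E. Cornejo, D. Lobo and J. Medina. Syntax and semantics of multi-adjoint normal logic programming. *Fuzzy Sets and Systems* 345, 2018.
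- M. Denecker, V. Marek and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*, 2000.
- M. Denecker, V. Marek and M. Truszczyński. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192(1), 2004.
- C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM* 66(4), 2019.
- P. Kettmann, J. Heyninck and H. Strass. Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics (extended version). arXiv:2507.11961, 2025.
- P. Kettmann, H. Strass, J. Heyninck and J. Spaans. Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory (extended version). arXiv:2605.05286, 2026.
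- R. C. T. Lee and C.-L. Chang. Some properties of fuzzy logic. *Information and Control* 19(5), 1971.
- Y. Loyer and U. Straccia. Approximate well-founded semantics, query answering and generalized normal logic programs over lattices. *Annals of Mathematics and Artificial Intelligence* 55, 2009.
- N. Madrid and M. Ojeda-Aciego. On the existence and unicity of stable models in normal residuated logic programs. *International Journal of Computer Mathematics* 89(3), 2012.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3), 1997.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.
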